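\documentclass[reqno,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[left=2.5cm,right=2.5cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title[Small-time controllability with six pulses]
{Small-time approximate controllability of bilinear Schr\"odinger
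equations with six pulses on compact homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On every compact connected homogeneous Riemannian manifold, we construct finitely many representative functions such that the bilinear Schr\"odinger equation with these control potentials is approximately controllable in $L^2$, in arbitrarily small time, by six constant pulses. Eight pulses approximate any unitary operator in the strong topology. These numbers do not depend on the manifold, the target, the accuracy or the time. Polynomials of degree four suffice on round spheres, and polynomials of degree two on $SO(3)$ with a bi-invariant metric. For the saturating families of Parada, the same conclusions hold if each pulse may be a sum of boundedly many sinusoids. Conversely, for any finite family of smooth potentials, two short pulses cannot approximate every unitary operator, and a bounded number of short pulses needs amplitudes at least $\exp(c\eps^{-d/s})$ to reach a ball of $H^s$ within $\eps$ in dimension $d$. The construction contracts the state towards a point, where one pulse of a quartic oscillator produces an arbitrary phase.
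\end{abstract}

\maketitle

\section{Introduction and main results}

Throughout, $(M,g)$ is a closed connected smooth Riemannian manifold of dimension $d\geq1$, with normalized volume $\mu$. Given $V\in L^\infty(M,\R)$ and a space $\W=\Span_\R\{W_1,\ldots,W_m\}\subset C^\infty(M,\R)$, the controlled equation is
\begin{equation}\label{eq:Sch}
i\partial_t\psi=\bigl(-\Delta_g+V+W(t)\bigr)\psi,\qquad W(t)=\sum_{j=1}^m u_j(t)W_j,\qquad t\in(0,T).
\end{equation}
States belong to the unit sphere $\mathbb S_M$ of $L^2(M,\C)$. A \emph{pulse} is a time interval on which $W(t)$ is constant; we use the same word for its propagator. We ask how many pulses are needed for approximate control in small time. For suitable explicit potentials, the answer is an absolute constant.

\subsection{Literature review}
The saturation method of Agrachev and Sarychev \cite{AS05} was adapted to small-time control of phases in \cite{DN25,CP23}. Beauchard and Pozzoli \cite{BP25} added transport by diffeomorphisms and obtained global results on tori and on $\R^d$. Using \cite{KMP26}, Parada \cite{Par26} proved small-time approximate controllability on compact normal homogeneous spaces with finitely many representative functions. Buffe, Duca and Parada \cite{BDP26} treated all closed manifolds through Nash embeddings. These proofs use an unbounded number of saturation steps, and the global ones also use Trotter products. They give no bound on the number of pulses as the error and the time tend to zero. To our knowledge, the literature contains no small-time global result for \eqref{eq:Sch} with finitely many potentials and a bounded number of pulses.

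We borrow several ideas. Contracting space in order to shorten time comes from \cite{BP26}, which works on $\R^d$ with the control potential $|x|^2$. The conjugation that produces a gradient flow is that of \cite[Theorem~16]{BP25}. Rational independence of eigenvalues is a classical tool for control in large time \cite{CMSB09}, and it is deduced from corners of the ordered eigenvalues in \cite{BGRS15}. Irrational windings also give universal approximators of fixed size in approximation theory \cite{Yar21}. Entropy was used as an obstruction to controllability in \cite{Shi08}.

\subsection{Main results}
As in \cite{BP25,Par26}, STAC means small-time approximately controllable.

\begin{definition}[STAC with $N$ pulses]
Equation \eqref{eq:Sch} is \emph{STAC with $N$ pulses} if, for all $\psi_0,\psi_1\in\mathbb S_M$, there are controls with at most $N$ pulses and durations $T_k\to0$ whose propagators $U_k$ satisfy $U_k\psi_0\to\psi_1$ in $L^2$. It is \emph{operator STAC with $N$ pulses} if every unitary operator on $L^2(M,\C)$ is the strong limit of such a sequence $U_k$.
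\end{definition}

When a compact Lie group $G$ acts on $M$, let $\mathcal R(M,\R)$ be the space of real representative functions, that is, smooth functions lying in a finite-dimensional $G$-invariant space.

\begin{theorem}[Six pulses on homogeneous spaces]\label{thm:homogeneous}
Let a compact Lie group $G$ act transitively on $M$ by isometries. There is a finite-dimensional $G$-invariant space $\W\subset\mathcal R(M,\R)$ such that, for every $V\in L^\infty(M,\R)$, equation \eqref{eq:Sch} is STAC with six pulses and operator STAC with eight pulses. One may take
\begin{enumerate}[(i)]
\item the polynomials of degree at most four on the round sphere $S^d$;
\item the trigonometric polynomials of total degree at most two on the flat torus $\R^d/(2\pi\Z)^d$;
\item the polynomials of degree at most two in the matrix entries on $SO(3)$, with a bi-invariant metric.
\end{enumerate}
\end{theorem}

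The metric need not be normal homogeneous. The theorem follows from a criterion that applies to any closed manifold. Write $B(f):=|\nabla f|_g^2$.

\begin{definition}[Admissible space]
The space $\W$ is \emph{admissible} if there are a point $o\in M$ and a chart $y$ centered at $o$, with $g_{jk}(o)=\delta_{jk}$, such that:
\begin{enumerate}
\item[(A1)] some $f\in\W$ satisfies $B(f)\in\W$ and $f=\frac12|y|^2+O(|y|^3)$, and the flow of $-\nabla f$ carries almost every point of $M$ to $o$ as time tends to $+\infty$;
\item[(A2)] for each monomial $p$ among $y_j,y_j^2,y_j^4$ $(1\leq j\leq d)$ and $y_1y_j$ $(2\leq j\leq d)$, some $W_p\in\W$ satisfies $W_p=p+O(|y|^{\deg p+1})$.
\end{enumerate}
\end{definition}

\begin{theorem}[Eight pulses on closed manifolds]\label{thm:criterion}
Every $(M,g)$ carries an admissible space of dimension at most $4d+1$. If $\W$ is admissible, then \eqref{eq:Sch} is operator STAC with eight pulses for every $V\in L^\infty(M,\R)$. If $\W$ is also invariant under a compact Lie group acting transitively by isometries, then \eqref{eq:Sch} is STAC with six pulses.
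\end{theorem}

Our spaces are in general larger than those of \cite{Par26}. On $SO(3)$, for example, that paper uses polynomials of degree one. Its potentials can be kept if the pulses are allowed to oscillate. An \emph{$L$-tone pulse} in $\W$ is a control of the form
\[W(t)=\sum_{k=1}^L\cos(\omega_kt+\vartheta_k)\,w_k,\qquad t\in[0,\tau],\qquad \omega_k,\vartheta_k\in\R,\quad w_k\in\W.\]
The saturation cone $\mathcal H_\infty(\W)$ is recalled in Section~\ref{sec:tones}.

\begin{theorem}[Saturating families]\label{thm:tones}
Let $M$ and $G$ be as in Theorem~\ref{thm:homogeneous}, and assume that $\mathcal R(M,\R)\subset\mathcal H_\infty(\W)$. There is an integer $L=L(M,\W)$ such that, for every $V\in L^\infty(M,\R)$, equation \eqref{eq:Sch} is STAC with six $L$-tone pulses and operator STAC with eight $L$-tone pulses.
\end{theorem}

The spaces $\W_G$ and $\W_M$ of Parada satisfy this assumption \cite[Theorems~3.1 and~4.1]{Par26}. His systems are therefore STAC within one finite-dimensional family of controls.

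Finally, we bound the number of pulses and their size from below. Set
\[\Sigma_s:=\{\psi\in\mathbb S_M:\|(1-\Delta_g)^{s/2}\psi\|_{L^2}\leq2\}.\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\W\subset C^\infty(M,\R)$ be any finite-dimensional space, and let $V\in L^\infty(M,\R)$.
\begin{enumerate}[(a)]
\item Equation \eqref{eq:Sch} is not operator STAC with two pulses.
\item Let $s>0$ and $\psi_0\in\mathbb S_M\cap H^2$. There are $c,\eps_0>0$ with the following property. Suppose that $\eps\leq\eps_0$, $A\geq1$, and that every state of $\Sigma_s$ is reached from $\psi_0$ within $\eps$ by at most $N$ pulses, with $T\leq1$ and $\|W(t)\|_{L^\infty}\leq A$. Then
\[N\log(NA/\eps)\geq c\,\eps^{-d/s}.\]
\end{enumerate}
\end{theorem}

For admissible spaces, the optimal number of pulses for operators thus lies between three and eight. We do not determine it, and we prove no upper bound on the amplitudes. We also leave open whether boundedly many \emph{constant} pulses suffice for all the families of \cite{Par26}.

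\subsection{Heuristic ideas}
The controls have the form
\[\underbrace{\text{kick, contraction}}_{2\text{ pulses}}\ \longrightarrow\ \underbrace{\text{quartic oscillators near }o}_{2\text{ or }4\text{ pulses}}\ \longrightarrow\ \underbrace{\text{expansion, kick}}_{2\text{ pulses}}.\]
Because $B(f)$ is itself a control potential, following the gradient flow of $f$ requires no Trotter product. Two pulses bring almost all the mass to a region of size $O(r)$ around $o$. At this scale, the potentials $W_p$ simulate quartic oscillators on $\R^d$, and a Euclidean time $t$ costs only $r^2t$.

The frequencies of a generic quartic oscillator are rationally independent. The duration of a single pulse can therefore encode an arbitrary phase on each of finitely many eigenfunctions. A degenerate limit turns these into arbitrary functions of position, conjugated by an Airy propagator. The Airy factors then supply the free evolution between consecutive phases, with no additional pulse.

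\section{Preliminaries}

\subsection{Strong limits}
By Duhamel's formula, removing $V$ changes a propagator by at most $T\|V\|_{L^\infty}$ in norm. We therefore take $V=0$ everywhere except in Theorem~\ref{thm:lower}(b). In particular, our sequences of controls do not depend on $V$. Unlabelled norms of functions are $L^2$ norms. We repeatedly use that multiplication and inversion are strongly continuous on the unitary group.

\begin{lemma}[{\cite[Corollary~VIII.1.6]{Kato}, \cite[Theorem~VIII.21]{RS}}]\label{lem:core}
Let $H_k,H$ be self-adjoint, and let $\mathcal D$ be a core of $H$ contained in the domain of every $H_k$. If $H_k\phi\to H\phi$ for all $\phi\in\mathcal D$, then $(H_k-i)^{-1}\to(H-i)^{-1}$ and $e^{itH_k}\to e^{itH}$ strongly, for every $t\in\R$.
\end{lemma}

In particular, for $w\in\W$, the \emph{kick} $e^{-iw}$ is the strong limit of the single pulses $e^{-it(-\Delta_g+w/t)}$ as $t\downarrow0$.

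\subsection{Admissible spaces}\label{subsec:admissible}

\begin{lemma}\label{lem:existence}
Every dense vector subspace $\mathcal R\subset C^\infty(M,\R)$ that is stable under $B$ contains an admissible space of dimension at most $4d+1$.
\end{lemma}

\begin{proof}
A closed connected manifold has a Morse function $f_0$ with exactly one local minimum $o$ \cite{Mor60}. Let $y$ be normal coordinates at $o$. After subtracting a constant and composing with a diffeomorphism fixing $o$, we have $f_0=\frac12|y|^2+O(|y|^3)$.

The image of $\mathcal R$ in the finite-dimensional space of $4$-jets at $o$ is dense, hence is the whole space. This gives the $4d-1$ functions $W_p$. It also allows us to approximate $f_0$ in $C^2$ by functions $f\in\mathcal R$ with the same $2$-jet at $o$. A close approximation is a Morse function whose only local minimum is $o$. Every trajectory of $-\nabla f$ converges to a critical point. The stable manifolds of the critical points other than $o$ have dimension less than $d$, so they are null sets. Take the span of $f$, $B(f)$ and the $W_p$.
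\end{proof}

The three spaces listed in Theorem~\ref{thm:homogeneous} are admissible. A constant rescaling of the metric does not affect this property.

On $S^d$, take $y=(x_1,\ldots,x_d)$, $f=1-x_0$ and $W_p=p$. Here $B(f)=1-x_0^2$.

On the torus, take $f=\sum_j(1-\cos x_j)$, so that $B(f)=\sum_j\sin^2x_j$. The functions $W_p$ are $\sin x_j$, $\sin^2x_j$, $4(1-\cos x_j)^2$ and $\sin x_1\sin x_j$.

For $SO(3)$, use unit quaternions $\pm(q_0,q_1,q_2,q_3)$ and the chart $y=(q_1,q_2,q_3)$, with $q_0>0$. Take
\[f=\tfrac12(1-q_0^2),\qquad B(f)=q_0^2(1-q_0^2),\qquad W_p=q_0^{4-\deg p}\,p.\]
The basin of $o$ is $\{q_0\neq0\}$. These functions are even polynomials of degree at most four in $q$. Since $1$ and the matrix entries span the quadratic forms in $q$, they have degree at most two in the entries.

\section{Phase control with one quartic pulse}

A \emph{quartic pulse} is an operator $e^{-it(-\Delta+P)}$ on $L^2(\R^d)$, where $t>0$ and
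\begin{equation}\label{eq:P}
P(y)=\sum_{j=1}^d(a_jy_j^4+b_jy_j^2+c_jy_j)+\sum_{j=2}^d\gamma_jy_1y_j,\qquad a_j>0,\quad b_j,c_j,\gamma_j\in\R.
\end{equation}
Let $\mathcal P$ be the strong closure of the set of quartic pulses in the unitary group. No products are taken in this definition.

The operators $-\Delta+P$ have compact resolvent, the core $C_c^\infty(\R^d)$, and a common form domain. Their simple eigenvalues and the associated projections are real analytic in the coefficients \cite[Chapter~VII]{Kato}. For $\theta=(a,b,c)\in\mathcal O:=(0,\infty)\times\R^2$, set
\[h_\theta:=-\partial_y^2+ay^4+by^2+cy\quad\text{on }L^2(\R).\]
Its eigenvalues $e_0(\theta)<e_1(\theta)<\cdots$ are simple, hence analytic on all of $\mathcal O$.

\begin{lemma}[Independence of the eigenvalues]\label{lem:independence}
For every integer $q\geq0$, the functions $\partial_c^qe_k$, $k\geq0$, are linearly independent on every nonempty open subset of $\mathcal O$.
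\end{lemma}

\begin{proof}
Suppose that $\sum_{k\leq K}m_k\partial_c^qe_k=0$ on an open set, with $m_K\neq0$. By analyticity, this holds on $\mathcal O$. Let $\lambda_k(R,s)$ be the eigenvalues of $-\partial_y^2+U_{R,s}$, where
\[U_{R,s}(y):=\frac{(y^2-R^2)^2}{4R^2}+s\,\frac{y+R}{2R},\qquad R\geq1,\quad s\in\R.\]
Then $\lambda_k(R,s)=e_k\bigl(\frac1{4R^2},-\frac12,\frac s{2R}\bigr)+\frac{R^2}4+\frac s2$. Hence $\sum_km_k\lambda_k(R,s)$ is a polynomial in $s$ of degree at most $q+1$.

We apply the harmonic approximation, as in \cite{Sim83}. When $R\to\infty$, we have $U_{R,s}(z-R)\to z^2$ and $U_{R,s}(z+R)\to z^2+s$ locally uniformly. Moreover,
\[U_{R,s}(y)\geq z^2/4-|s|(1+z),\qquad z:=\bigl||y|-R\bigr|.\]
Dirichlet conditions at the four points $\pm R\pm\ell$ raise the eigenvalues, and Neumann conditions lower them. On the three intervals containing no well, the bottom of the spectrum tends to $+\infty$ with $\ell$, uniformly in $R>\ell$. Letting $R\to\infty$ and then $\ell\to\infty$, we obtain $\lambda_k(R,s)\to\lambda_k(s)$. Here $(\lambda_k(s))_{k\geq0}$ is the nondecreasing rearrangement, with multiplicity, of
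\[1,3,5,\ldots\qquad\text{and}\qquad1+s,3+s,5+s,\ldots\]

The function $\sum_km_k\lambda_k(s)$ is a pointwise limit of polynomials of bounded degree, so it is a polynomial. It is constant for $s>2K$. However, for $2K-2<s<2K$, we have $\lambda_k(s)=2k+1$ for $k<K$ and $\lambda_K(s)=1+s$. The slope on this interval is $m_K\neq0$, a contradiction.
\end{proof}

\begin{lemma}[Diagonal operators]\label{lem:diagonal}
Let $\theta\in\mathcal O$. For $n\in\N_0^d$, let $v_n:=v_{n_1}\otimes\cdots\otimes v_{n_d}$, where the $v_k$ are the normalized eigenfunctions of $h_\theta$. Every unitary operator that is diagonal in the basis $(v_n)$ belongs to $\mathcal P$.
\end{lemma}

\begin{proof}
Fix $\Lambda=\{0,\ldots,K\}^d$, numbers $z_n$ of modulus one, and $\eps>0$. Write $H=-\Delta+P$, with parameters $\theta_j=(a_j,b_j,c_j)$ and $\gamma$ as in \eqref{eq:P}. For $\gamma=0$, the eigenvalues are $\sum_je_{n_j}(\theta_j)$. These are pairwise distinct analytic functions, by Lemma~\ref{lem:independence} with $q=1$. Thus there are $\theta_1^0,\ldots,\theta_d^0$, arbitrarily close to $\theta$, for which the spectrum is simple. On a small box around $(\theta_1^0,\ldots,\theta_d^0,\gamma=0)$, the eigenvalues indexed by $\Lambda$ continue as simple analytic eigenvalues $E_n$, with normalized eigenfunctions within $\eps$ of $v_n$.

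Let $j\geq2$. On the hyperplane $\gamma_j=0$, the variable $y_j$ separates. The eigenfunction of $E_n$ is then a product, and by continuity its factor in $y_j$ is the eigenfunction of $h_{\theta_j}$ of index $n_j$. Denote expectations in this state by $\langle\cdot\rangle$. The Hellmann--Feynman formula gives
\[\partial_{\gamma_j}E_n=\langle y_1y_j\rangle=\langle y_1\rangle\langle y_j\rangle=\partial_{c_1}E_n\cdot\partial_ce_{n_j}(\theta_j)\qquad\text{on }\{\gamma_j=0\}.\]
This identity can be differentiated in $c_1$ and in the other $\gamma_k$. Using it successively for $j=d,\ldots,2$ yields
\[\partial_{\gamma_2}\cdots\partial_{\gamma_d}E_n\big|_{\gamma=0}=\partial_c^{d-1}e_{n_1}(\theta_1)\prod_{j=2}^d\partial_ce_{n_j}(\theta_j).\]
For $d=1$, this reads $E_n=e_n$. By Lemma~\ref{lem:independence}, the right-hand sides are tensor products of linearly independent families. Hence the functions $E_n$, $n\in\Lambda$, are linearly independent.

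Each nontrivial integer combination of the $E_n$ therefore vanishes only on a null set. Choose a point of the box where the numbers $E_n$ are linearly independent over $\mathbb Q$. Kronecker's theorem gives $t>0$ with $|e^{-itE_n}-z_n|<\eps$ for all $n\in\Lambda$. Then $\|e^{-itH}v_n-z_nv_n\|<3\eps$ for $n\in\Lambda$. Let $K\to\infty$ and $\eps\to0$.
\end{proof}

A \emph{mask} is the operator of multiplication by $e^{i\varphi}$, with $\varphi:\R^d\to\R$ measurable. With $D_j=-i\partial_{y_j}$, define the Airy group, the free group and the translations by
\[\sA_\kappa:=\exp\Bigl(\frac{i\kappa}3\sum_jD_j^3\Bigr),\qquad\sS_t:=e^{it\Delta},\qquad\sT_v\phi:=\phi(\cdot+v).\]
These operators commute with one another.

\begin{proposition}[One pulse gives any phase]\label{prop:phase}
For every mask $e^{i\varphi}$ and every $\kappa\in\R$, we have $\sA_\kappa e^{i\varphi}\sA_{-\kappa}\in\mathcal P$.
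\end{proposition}

\begin{proof}
Every measurable function is an almost everywhere limit of test functions, and $\mathcal P$ is closed. We may thus assume that $\varphi\in C_c^\infty(\R^d)$ and $\kappa\neq0$. Write $e^{i\varphi(y)}=1+\int F(\xi)e^{i\xi\cdot y}\,d\xi$, with $F\in L^1$, and take $\theta=(a,0,1/\kappa)$. The operator
\begin{equation}\label{eq:calculus}
I+\int_{\R^d}F(\xi)\,e^{i\xi_1\kappa h_\theta}\otimes\cdots\otimes e^{i\xi_d\kappa h_\theta}\,d\xi
\end{equation}
multiplies $v_n$ by $e^{i\varphi(\kappa e_{n_1},\ldots,\kappa e_{n_d})}$. It belongs to $\mathcal P$ by Lemma~\ref{lem:diagonal}. As $a\downarrow0$, on the Schwartz space,
\[\kappa h_\theta\longrightarrow\kappa D^2+y=e^{i\kappa D^3/3}\,y\,e^{-i\kappa D^3/3}.\]
The equality is the usual diagonalization of the Stark operator \cite{AH77}, and follows by Fourier transform. It also shows that the Schwartz space is a core of the limit. By Lemma~\ref{lem:core} and dominated convergence, \eqref{eq:calculus} converges strongly to $\sA_\kappa e^{i\varphi}\sA_{-\kappa}$.
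\end{proof}

\section{From phase control to global controllability}

\subsection{The Euclidean problem}
Up to a translation, free evolution between masks costs no pulse, even backwards in time. Set $\mathbf 1:=(1,\ldots,1)\in\R^d$.

\begin{lemma}\label{lem:flights}
Let $U=e^{i\varphi_k}\sS_{t_{k-1}}\cdots e^{i\varphi_2}\sS_{t_1}e^{i\varphi_1}$, with $k\geq2$ and $t_j\in\R$, and let $t:=\sum_jt_j$. There are products $X_\kappa$ of $k$ elements of $\mathcal P$ such that $\sT_{t\mathbf 1/\kappa}X_\kappa\to U$ strongly as $\kappa\downarrow0$.
\end{lemma}

\begin{proof}
Let $s_j:=t_1+\cdots+t_{j-1}$, with $s_1=0$. For any masks $m_1,\ldots,m_k$, the product of the elements $\sA_{\kappa s_j}m_j\sA_{-\kappa s_j}$ of $\mathcal P$ is
\[\sA_{\kappa t}\,m_k\,\sA_{-\kappa t_{k-1}}\cdots m_2\,\sA_{-\kappa t_1}\,m_1.\]
Let $\beta:=e^{i\mathbf 1\cdot y/\kappa}$. Replace $m_1$ by $\beta m_1$ and $m_k$ by $m_k\beta^{-1}$. Since masks commute, this replaces each factor $\sA_{-\kappa t_j}$ by $\beta^{-1}\sA_{-\kappa t_j}\beta$. We have $\beta^{-1}D_l\beta=D_l+1/\kappa$, and expanding the cube gives
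\[\beta^{-1}\sA_{-\kappa t_j}\beta=e^{-idt_j/(3\kappa^2)}\,\sT_{-t_j\mathbf 1/\kappa}\,\sS_{t_j}\,\sA_{-\kappa t_j}.\]
Move all translations to the left. Choosing each $m_j$ to be a suitable translate of $e^{i\varphi_j}$, multiplied by a constant, we obtain
\[X_\kappa=\sT_{-t\mathbf 1/\kappa}\,\sA_{\kappa t}\,e^{i\varphi_k}\,\sS_{t_{k-1}}\sA_{-\kappa t_{k-1}}\cdots e^{i\varphi_2}\,\sS_{t_1}\sA_{-\kappa t_1}\,e^{i\varphi_1}.\]
All the Airy factors tend strongly to the identity.
\end{proof}

An \emph{$n$-frame} is a square-integrable $\C^n$-valued function with orthonormal components. Operators act on it componentwise. The next lemma is proved in Appendix~\ref{app:masks}.

\begin{lemma}\label{lem:masks}
Let $\phi,\chi$ be $n$-frames on $\R^d$, and let $\eps>0$. There are $\tau>0$ and masks such that
\[\|e^{i\varphi_4}\sS_{-1-\tau}e^{i\varphi_3}\sS_\tau e^{i\varphi_2}\sS_1e^{i\varphi_1}\phi-\chi\|<\eps.\]
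If $n=1$, there are $\tau>0$ and masks such that $\|e^{i\varphi_2}\sS_\tau e^{i\varphi_1}\phi-\chi\|<\eps$.
\end{lemma}

\begin{proposition}\label{prop:euclid}
Let $\phi,\chi$ be $n$-frames on $\R^d$, and let $\eps>0$. There is a product $X$ of four quartic pulses with $\|X\phi-\chi\|<\eps$. If $n=1$, there are $v\in\R^d$ and a product $X$ of two quartic pulses with $\|\sT_vX\phi-\chi\|<\eps$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:flights} to the operators of Lemma~\ref{lem:masks}. In the first case the times add up to zero, so no translation appears. Fix a small $\kappa$, and approximate each factor of $X_\kappa$ by one quartic pulse.
\end{proof}

\subsection{Contraction towards a point}
Let $\W$ be admissible, and let $\Phi^s$ be the flow of $\nabla f$. The linear part of $\nabla f$ at $o$ is the identity, which has no resonances. By Sternberg's theorem \cite{Ste57}, $\nabla f$ is smoothly conjugate near $o$ to $y\cdot\nabla_y$. Extending the conjugacy along the flow gives a diffeomorphism $\Theta$ from $\R^d$ onto the basin of $o$, with
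\[\Theta(e^sy)=\Phi^s(\Theta(y)).\]
We normalize $d\Theta_0$ to be the identity in the given chart. The expansions in (A1) and (A2) then remain valid in the chart $\Theta^{-1}$. Write $\Theta^*d\mu=\rho\,dy$. For $0<r\leq1$, define
\[(J_r\phi)(\Theta(ry)):=r^{-d/2}\rho(ry)^{-1/2}\phi(y).\]
The basin has full measure, so $J_r:L^2(\R^d)\to L^2(M)$ is unitary. There are smooth coefficients $b,c$ on $\R^d$ such that, for $\phi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:zoom}
r^2J_r^{-1}\Delta_gJ_r\phi=\sum_{j,k}g^{jk}(ry)\partial_j\partial_k\phi+r\,b(ry)\cdot\nabla\phi+r^2c(ry)\phi.
\end{equation}
This converges to $\Delta\phi$ as $r\to0$. In addition, $C_\phi:=\sup_{0<r\leq1}r^2\|\Delta_gJ_r\phi\|$ is finite.

\begin{lemma}[Rescaling]\label{lem:zoom}
For every quartic pulse $X$, there are pulses $X_r$ of \eqref{eq:Sch}, of duration $O(r^2)$, such that $J_r^{-1}X_rJ_r\to X$ strongly as $r\to0$.
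\end{lemma}

\begin{proof}
Write $X=e^{-it(-\Delta+P)}$, with $P=\sum_p\alpha_pp$. Set
\[H_r:=-\Delta_g+\sum_p\alpha_pr^{-2-\deg p}W_p,\qquad X_r:=e^{-ir^2tH_r}.\]
By \eqref{eq:zoom} and (A2), $r^2J_r^{-1}H_rJ_r\to-\Delta+P$ on $C_c^\infty(\R^d)$. Apply Lemma~\ref{lem:core}.
\end{proof}

For $\eta>0$, put $\delta:=\eta r^2$ and $s:=\log(1/r)$. Define
\[\sK_r:=e^{-if/(2\delta)},\qquad\sC_r:=\exp\Bigl(-is\delta\Bigl(-\Delta_g-\frac{B(f)}{4\delta^2}\Bigr)\Bigr).\]
By (A1), $\sK_r$ is a kick and $\sC_r$ is a pulse. The duration $\eta r^2\log(1/r)$ of this pulse tends to zero with $r$.

\begin{lemma}[Contraction and expansion]\label{lem:contraction}
For $\phi\in C_c^\infty(\R^d,\C^n)$ and $\eta>0$,
\begin{align*}
\limsup_{r\to0}\bigl\|\sC_r\sK_rJ_1\phi-J_re^{-i|y|^2/(4\eta)}\phi\bigr\|&\leq C_\phi\eta,\\
\limsup_{r\to0}\bigl\|\sK_r\sC_rJ_re^{i|y|^2/(4\eta)}\phi-J_1\phi\bigr\|&\leq C_\phi\eta.
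\end{align*}
\end{lemma}

\begin{proof}
For a smooth real function $F$,
\begin{equation}\label{eq:gauge}
e^{iF}(-\Delta_g)e^{-iF}=-\Delta_g+2iT_{\nabla F}+B(F),\qquad T_{\nabla F}:=\langle\nabla F,\nabla\,\cdot\,\rangle_g+\tfrac12\Delta_gF.
\end{equation}
Taking $F=f/(2\delta)$ gives $\sK_r^{-1}\sC_r\sK_r=\exp\bigl(s(T_{\nabla f}+i\delta\Delta_g)\bigr)$. The operator $T_{\nabla f}$ generates the unitary pullback by $\Phi^\sigma$, which is a dilation in the chart $\Theta^{-1}$. Thus the smooth function $v(\sigma):=J_{e^{-\sigma}}\phi$ solves $\partial_\sigma v=T_{\nabla f}v$. Duhamel's formula yields
\[\|\sK_r^{-1}\sC_r\sK_rJ_1\phi-J_r\phi\|\leq\delta\int_0^s\|\Delta_gv(\sigma)\|\,d\sigma\leq\delta C_\phi\int_0^se^{2\sigma}d\sigma\leq C_\phi\eta.\]
By (A1), $J_r^{-1}\sK_rJ_r\to e^{-i|y|^2/(4\eta)}$ strongly. This proves the first estimate.

Complex conjugation commutes with $J_r$ and turns $\sK_r,\sC_r$ into their inverses. Apply the first estimate to $\bar\phi$, take conjugates, and multiply by $\sK_r\sC_r$ to obtain the second.
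\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
The first assertion is Lemma~\ref{lem:existence} with $\mathcal R=C^\infty(M,\R)$.

Let $\W$ be admissible. Let $U$ be unitary, let $\psi$ be an $n$-frame on $M$, and let $\eps>0$. By density and the Gram--Schmidt process, there are frames $\phi,\chi\in C_c^\infty(\R^d,\C^n)$ with
\[\|J_1\phi-\psi\|<\eps,\qquad\|J_1\chi-U\psi\|<\eps.\]
Fix $\eta$ with $(C_\phi+C_\chi)\eta<\eps$. Proposition~\ref{prop:euclid} gives a product $X$ of four quartic pulses such that
\begin{equation}\label{eq:middle}
\|Xe^{-i|y|^2/(4\eta)}\phi-e^{i|y|^2/(4\eta)}\chi\|<\eps.
\end{equation}
None of these choices depends on $r$. Let $X_r$ be the product of the four pulses given by Lemma~\ref{lem:zoom}. By Lemma~\ref{lem:contraction},
\[\limsup_{r\to0}\|\sK_r\sC_rX_r\sC_r\sK_r\psi-U\psi\|<4\eps.\]
The total duration tends to zero. Fix a small $r$, and replace each of the two kicks by one sufficiently short pulse. We obtain eight pulses, with duration less than $\eps$ and error less than $4\eps$. Take for $\psi$ the first $n$ vectors of an orthonormal basis, and $\eps=1/n$. This proves operator STAC.

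Now let $\W$ be $G$-invariant, and repeat the argument for one pair of states $\psi_0,\psi_1$. Then \eqref{eq:middle} holds with $\sT_vX$ in place of $X$, where $X$ has only two factors. By transitivity, some $\xi$ in the Lie algebra of $G$ induces a vector field equal to $d\Theta_0v$ at $o$. Set $R_r\psi:=\psi\circ\exp(r\xi)$. As $r\to0$,
\[r^{-1}\Theta^{-1}\bigl(\exp(r\xi)\Theta(ry)\bigr)\longrightarrow y+v\quad\text{locally uniformly}.\]
Hence $J_r^{-1}R_rJ_r\phi\to\sT_v\phi$ locally uniformly for test functions $\phi$. By unitarity, $J_r^{-1}R_rJ_r\to\sT_v$ strongly. Since also $R_r\to I$ strongly,
\[\limsup_{r\to0}\|(R_r^{-1}\sK_r\sC_rR_r)X_r\sC_r\sK_r\psi_0-\psi_1\|<4\eps.\]
The factor in parentheses is a pulse followed by a kick, with $f$ replaced by a translate. Their potentials belong to $\W$ by invariance. This gives six pulses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homogeneous}]
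The space $\mathcal R(M,\R)$ contains the eigenfunctions of $\Delta_g$, so it is dense in $C^\infty(M,\R)$. It is stable under $B$, because $(f,h)\mapsto\langle\nabla f,\nabla h\rangle_g$ is bilinear and equivariant. Lemma~\ref{lem:existence} provides an admissible subspace. Its translates span a finite-dimensional invariant admissible space, and Theorem~\ref{thm:criterion} applies. The three examples are invariant, and they are admissible by Section~\ref{subsec:admissible}.
\end{proof}

\section{Oscillating pulses for saturating families}\label{sec:tones}

Following \cite{Par26}, set $\mathcal H_1:=\W$ and
\[\mathcal H_{n+1}:=\mathcal H_n+\{-\alpha B(f):\alpha\geq0,\ \pm f\in\mathcal H_n\},\qquad\mathcal H_\infty(\W):=\bigcup_n\mathcal H_n.\]
Let $\mathcal V_n:=\Span(\mathcal H_n\cap-\mathcal H_n)$, so that $\mathcal V_1=\W$. By induction, every element of $\mathcal H_{n+1}$ has the form $w-\sum_kB(f_k)$, with $w\in\W$ and finitely many $f_k\in\mathcal V_n$. The next lemma is the classical Kapitza averaging, with a count of the frequencies.

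\begin{lemma}\label{lem:averaging}
Let $E'\subset\mathcal V_{n+1}$ be a finite-dimensional space, and let $L'\geq1$. There are a finite-dimensional space $E\subset\mathcal V_n$ and an integer $L$ such that every $L'$-tone pulse in $E'$ is a strong limit of $L$-tone pulses in $E$ of the same duration.
\end{lemma}

\begin{proof}
Choose $h_1,\ldots,h_p$ whose span contains $E'$, with $\pm h_j\in\mathcal H_{n+1}$. Fix representations
\[\pm h_j=w_j^\pm+\sum_kB(f_{jk}^\pm),\qquad w_j^\pm\in\W,\quad f_{jk}^\pm\in\mathcal V_n.\]
Let $E$ be spanned by $\W$ and the $f_{jk}^\pm$. Write the given pulse as $W(t)=\sum_ja_j(t)h_j$, $t\in[0,\tau]$, where each $a_j$ has at most $L'$ tones. The identity $ah=(\frac{a+1}2)^2h+(\frac{a-1}2)^2(-h)$ gives
\[W(t)=w(t)+\sum_{k=1}^RB(f_k(t)).\]
Here $w$ and the $f_k$ take values in $E$. Their numbers of tones, and the integer $R$, are bounded in terms of $E'$ and $L'$.

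For $\omega\in(2\pi/\tau)\N$, set $F(t):=\sqrt2\sum_k\sin(k\omega t)f_k(t)$ and use the control $w+\partial_tF$. Its number of tones is bounded in the same way. If $\psi$ is the corresponding solution, then $u:=e^{iF}\psi$ agrees with $\psi$ at $t=0$ and $t=\tau$. By \eqref{eq:gauge},
\begin{equation}\label{eq:oscillating}
i\partial_tu=\Bigl(-\Delta_g+W(t)+\sum_{0<|k|\leq2R}e^{ik\omega t}Q_k(t)\Bigr)u.
\end{equation}
The $Q_k(t)$ are differential operators of order at most one, with smooth coefficients independent of $\omega$. Let $v$ solve $i\partial_tv=(-\Delta_g+W(t))v$ with smooth initial data. Then $v$ is smooth, and
\[v-\sum_{0<|k|\leq2R}(k\omega)^{-1}e^{ik\omega t}Q_kv\]
solves \eqref{eq:oscillating} up to an error $O(1/\omega)$ in $L^2$. The propagator of \eqref{eq:oscillating} is unitary. Hence $u(0)=v(0)$ implies $\|u(\tau)-v(\tau)\|=O(1/\omega)$. Smooth data are dense, so the lemma follows.
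\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tones}]
Let $\W'$ be the space given by Theorem~\ref{thm:homogeneous}. It is a finite-dimensional vector space contained in $\mathcal H_\infty(\W)$, so it lies in some $\mathcal V_n$. Apply Lemma~\ref{lem:averaging} $n-1$ times. We obtain $L$ such that every constant pulse in $\W'$ is a strong limit of $L$-tone pulses in $\W$ of the same duration. Replace each of the six, or eight, pulses accordingly.
\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\Pi$ be the orthogonal projection onto the constants, and let $U:=I-2\Pi$. Suppose that $e^{-it_2H_2}e^{-it_1H_1}\to U$ strongly along a sequence of controls with $t_1,t_2\to0$. We omit the index of the sequence.

Subtract the means of the potentials and pass to a subsequence. The limit becomes $zU$, with $|z|=1$. If one potential stays bounded along a subsequence, its factor tends strongly to $I$. We then discard this factor and cut the other one into two halves. Both potentials cannot stay bounded, since $U$ is not scalar. As $\W$ is finite-dimensional, we may therefore assume that
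\[\widehat H_j:=H_j/\lambda_j=-\Delta_g/\lambda_j+\widehat W_j,\qquad\lambda_j\to\infty,\qquad\widehat W_j\to w_j\text{ in }C^\infty,\]
where $w_1,w_2$ are nonzero and have mean zero. By Lemma~\ref{lem:core}, $R_j:=(\widehat H_j-i)^{-1}$ converges strongly to $r_j:=(w_j-i)^{-1}$.

If $\lambda_1\leq\lambda_2$, then $[\widehat H_1,\widehat H_2]$ is a first-order operator with coefficients $O(\lambda_1^{-1})$, while $\|R_1\|_{L^2\to H^1}=O(\lambda_1^{1/2})$. The identity
\[[R_1,R_2]=R_2R_1[\widehat H_1,\widehat H_2]R_1R_2\]
gives $\|[R_1,R_2]\|=O(\lambda_1^{-1/2})$. The case $\lambda_2\leq\lambda_1$ is symmetric, so $\|[R_1,R_2]\|\to0$.

Set $Y:=e^{-it_1H_1}$. It commutes with $R_1$, and $Y-ze^{it_2H_2}U\to0$ strongly. Since $e^{it_2H_2}$ commutes with $R_2$ and $U^2=I$, we obtain
\[R_1Y-Yr_1\to0,\qquad R_2Y-Y\,Ur_2U\to0\qquad\text{strongly}.\]
Consequently $[r_1,Ur_2U]=0$. Thus $w_1$ commutes with
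\[Uw_2U=w_2-2(\Pi w_2+w_2\Pi),\]
and hence with $\Pi w_2+w_2\Pi$. Multiplication by $w_1$ then preserves the range $\Span\{1,w_2\}$ of this last operator. The functions $1,w_1,w_1^2$ are therefore linearly dependent, so $w_1$ takes at most two values. Since $M$ is connected, $w_1$ is constant. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Consider the span of the nonconstant eigenfunctions of $-\Delta_g$ whose eigenvalues satisfy $(1+\lambda)^{s/2}\leq1/(10\eps)$. By Weyl's law, its dimension $n$ is at least $c\eps^{-d/s}$ for small $\eps$. By comparison of volumes, its ball of radius $10\eps$ contains $2^n$ points $u$ at mutual distance at least $5\eps$. The states $(1-\|u\|^2)^{1/2}+u$ belong to $\Sigma_s$ and are also $5\eps$-separated. The reachable set therefore contains $2^n$ points at mutual distance at least $3\eps$.

Along a trajectory, $\|(-\Delta_g+V+W(t))\psi(t)\|$ is constant during each pulse and changes by at most $2A$ at a switching time. It is thus bounded by $CNA$. Hence the final state is $CNA$-Lipschitz in each of the $N$ durations, which lie in $[0,1]$. By Duhamel's formula, it is $1$-Lipschitz in each of the $N$ potentials for the $L^\infty$ norm. The reachable set can therefore be covered by $(CN^2A/\eps)^{(m+1)N}$ sets of diameter at most $\eps$. Comparing the two counts gives
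\[(m+1)N\log(CN^2A/\eps)\geq n\log2,\]
which implies the stated inequality.
\end{proof}

\appendix
\section{Masks and free evolution}\label{app:masks}

We prove Lemma~\ref{lem:masks}. Products of masks and free propagators are much studied in optics. For instance, \cite{LLM} factors $n\times n$ unitary matrices exactly, for even $n$, with $6n+1$ masks. We use two classical ideas: coordinate changes by phase elements \cite{Bry74}, and the Gaussian behavior of random trigonometric sums \cite{SZ54}. All cubes are parallel to the axes, and $\mathbf e_Q:=|Q|^{-1/2}1_Q$.

\begin{lemma}[Rearrangement]\label{lem:rearrangement}
Let $(u_a)$ and $(u_a')$ be finite families in $L^2(\R^d)$, each supported on pairwise disjoint measurable sets, with $\|u_a\|=\|u_a'\|$. For every $\eps>0$ and every sufficiently small $\tau>0$, there are masks $m,m'$ such that $\|m'\sS_\tau mu_a-u_a'\|<\eps$ for all $a$.
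\end{lemma}

\begin{proof}
Restrict the $u_a$ to disjoint compact sets and average over a fine grid. This approximates them by step functions on disjoint cubes. For small $\sigma>0$, a cube on which the value is $\zeta\neq0$ can be filled, up to measure $o(1)$, with disjoint cubes of volume $\sigma^2/|\zeta|^2$. Thus $u_a$ is close to a sum $\sigma\sum_lz_l\mathbf e_{Q_l}$, with $|z_l|=1$. Do the same for $u_a'$, with the same $\sigma$. Since $\|u_a\|=\|u'_a\|$, we can discard terms of small total norm so that the two sums have equally many terms. It is then enough to send $\mathbf e_{Q_l}$ approximately to $z_l\mathbf e_{Q_l'}$, for two finite families of disjoint cubes and arbitrary $|z_l|=1$.

Let $Q'=\lambda Q+v$ be one pair of cubes, with $\lambda>0$. Set $\alpha(y):=(1-\lambda)|y|^2-2v\cdot y$ and $\beta(w):=|\lambda w+v|^2-\lambda|w|^2$. Then
\[|\lambda w+v-y|^2=\lambda|w-y|^2+\alpha(y)+\beta(w).\]
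The kernel $(4\pi i\tau)^{-d/2}e^{i|x-y|^2/(4\tau)}$ of $\sS_\tau$ therefore gives
\[\bigl(\sS_\tau e^{-i\alpha/(4\tau)}\mathbf e_Q\bigr)(\lambda w+v)=\lambda^{-d/2}e^{i\beta(w)/(4\tau)}(\sS_{\tau/\lambda}\mathbf e_Q)(w).\]
For each pair, define $m:=e^{-i\alpha/(4\tau)}$ on $Q$ and $m'(\lambda w+v):=z_le^{-i\beta(w)/(4\tau)}$ for $w\in Q$. Let both masks equal $1$ elsewhere. The claim follows because $\sS_{\tau/\lambda}\mathbf e_Q\to\mathbf e_Q$ as $\tau\to0$.
\end{proof}

Let $E_1,\ldots,E_p$ be a Borel partition of $\C^n\setminus\{0\}$ into $\C^*$-invariant sets with null boundaries. Set $G_a(z):=|z|^21_{E_a}(z)$ and $w_a:=\mathbb E\,G_a(Z)$, where $Z$ is a standard complex Gaussian vector in $\C^n$.

\begin{lemma}[A random mask]\label{lem:random}
Let $\phi$ be an $n$-frame whose components are finite combinations of indicators of dyadic cubes. There are masks $m_k$ such that $\int G_a(\sS_1m_k\phi)\,dx\to w_a$ for every $a$.
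\end{lemma}

\begin{proof}
For large $\nu=2^k$, write $\phi=\sum_\ell v_\ell\mathbf e_{Q_\ell}$, where $Q_\ell=\nu^{-1}(\ell+[0,1)^d)$ and $\ell\in\Z^d$. Then $\sum_\ell v_\ell v_\ell^*=I$ and $|v_\ell|=O(\nu^{-d/2})$. Let the $z_\ell$ be independent and uniform on the unit circle, and set $m:=z_\ell e^{-i|y|^2/4}$ on $Q_\ell$. The kernel of $\sS_1$ and the substitution $x=2\nu\xi$ give
\[\int G_a(\sS_1m\phi)\,dx=\int G_a(Z_\nu(\xi))\,\varrho(\xi)\,d\xi,\qquad Z_\nu(\xi):=\sum_\ell z_\ell e^{-i\ell\cdot\xi}v_\ell.\]
Here $\varrho(\xi)=(2\pi)^{-d}|\int_{[0,1]^d}e^{-i\xi\cdot y}dy|^2$ is a probability density.

Let $\xi-\xi'\notin2\pi\Z^d$. Summing a geometric series over each of the finitely many cubes that define $\phi$ gives
\[\mathbb E\,Z_\nu(\xi)Z_\nu(\xi')^*=\sum_\ell e^{-i\ell\cdot(\xi-\xi')}v_\ell v_\ell^*=O(1/\nu).\]
Each $Z_\nu(\xi)$ has covariance $I$, and all second moments without conjugation vanish. By Lindeberg's theorem, $(Z_\nu(\xi),Z_\nu(\xi'))$ converges in law to two independent copies of $Z$. Its moments of every order are uniformly bounded, by Khintchine's inequality. Since $G_a$ is continuous almost everywhere and has quadratic growth,
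\[\mathbb E\,G_a(Z_\nu(\xi))\to w_a,\qquad\mathbb E\,G_a(Z_\nu(\xi))G_a(Z_\nu(\xi'))\to w_a^2.\]
By dominated convergence, $\sum_a\mathbb E\,|\int G_a(\sS_1m\phi)\,dx-w_a|^2\to0$. Choose a suitable realization for each $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:masks}]
The assertion for $n=1$ is Lemma~\ref{lem:rearrangement} for one function.

In general, density and the Gram--Schmidt process reduce the problem to frames $\phi,\chi$ as in Lemma~\ref{lem:random}. Take the $E_a$ from a fine partition of projective space, so that there are unit vectors $\omega_a$ with the following property: each $z\in E_a$ lies within $\eps|z|/\sqrt n$ of a multiple of $\omega_a$ of length $|z|$.

For any frame $\Psi$, we then have $\|\Psi-\sum_au_a\omega_a\|\leq\eps$, where $u_a$ is supported on $\{\Psi\in E_a\}$ and $\|u_a\|^2=\int G_a(\Psi)$. Choose $\Psi=\sS_1m_1\phi$ and $\Psi'=\sS_1m_4\chi$ by Lemma~\ref{lem:random}. After a small correction of the norms, we obtain
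\[\Bigl\|\Psi-\sum_au_a\omega_a\Bigr\|<2\eps,\qquad\Bigl\|\Psi'-\sum_au_a'\omega_a\Bigr\|<2\eps,\qquad\|u_a\|^2=\|u_a'\|^2=w_a.\]
For all small $\tau>0$, Lemma~\ref{lem:rearrangement} gives masks $m_2,m_3$ with $\|m_3\sS_\tau m_2\Psi-\Psi'\|<5\eps$. For small $\tau$, we also have $\|\Psi'-\sS_\tau\Psi'\|<\eps$. Since $\sS_\tau\Psi'=\sS_{1+\tau}m_4\chi$,
\[\|m_4^{-1}\sS_{-1-\tau}m_3\sS_\tau m_2\sS_1m_1\phi-\chi\|<6\eps.\qedhere\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS05} A.~A. Agrachev and A.~V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.

\bibitem{AH77} J.~E. Avron and I.~W. Herbst, \emph{Spectral and scattering theory of Schr\"odinger operators related to the Stark effect}, Comm. Math. Phys. 52 (1977), 239--254.

\bibitem{BP26} K. Beauchard and E. Pozzoli, \emph{Examples of small-time controllable Schr\"odinger equations}, Ann. Henri Poincar\'e.

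\bibitem{BP25} K. Beauchard and E. Pozzoli, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, arXiv:2410.02383.

\bibitem{BGRS15} U. Boscain, J.-P. Gauthier, F. Rossi and M. Sigalotti, \emph{Approximate controllability, exact controllability, and conical eigenvalue intersections for quantum mechanical systems}, Comm. Math. Phys. 333 (2015), 1225--1239.

\bibitem{Bry74} O. Bryngdahl, \emph{Geometrical transformations in optics}, J. Opt. Soc. Amer. 64 (1974), 1092--1099.

\bibitem{BDP26} R. Buffe, A. Duca and H. Parada, \emph{Saturating spaces for the squared-gradient nonlinearity on compact Riemannian manifolds via Nash embeddings}, arXiv:2610.29952.

\bibitem{CMSB09} T. Chambrion, P. Mason, M. Sigalotti and U. Boscain, \emph{Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 329--349.

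\bibitem{CP23} T. Chambrion and E. Pozzoli, \emph{Small-time bilinear control of Schr\"odinger equations with application to rotating linear molecules}, Automatica 153 (2023), 111028.

\bibitem{DN25} A. Duca and V. Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, J. Eur. Math. Soc. 27 (2025).

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1995.

\bibitem{KMP26} B. Kazandjian, O. Mohsen and E. Pozzoli, \emph{The Lie algebra generated by gradient vector fields}, arXiv:2607.26890.

\bibitem{LLM} V.~J. L\'opez-Pastor, J.~S. Lundeen and F. Marquardt, \emph{Arbitrary optical wave evolution with Fourier transforms and phase masks}, arXiv:1912.04721.

\bibitem{Mor60} M. Morse, \emph{The existence of polar non-degenerate functions on differentiable manifolds}, Ann. of Math. 71 (1960), 352--383.

\bibitem{Par26} H. Parada, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations on compact normal homogeneous spaces}, arXiv:2610.29940.

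\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics I}, Academic Press, 1972.

\bibitem{SZ54} R. Salem and A. Zygmund, \emph{Some properties of trigonometric series whose terms have random signs}, Acta Math. 91 (1954), 245--301.

\bibitem{Shi08} A. Shirikyan, \emph{Euler equations are not exactly controllable by a finite-dimensional external force}, Phys. D 237 (2008), 1317--1323.

\bibitem{Sim83} B. Simon, \emph{Semiclassical analysis of low lying eigenvalues. I}, Ann. Inst. H. Poincar\'e Sect. A 38 (1983), 295--308.

\bibitem{Ste57} S. Sternberg, \emph{Local contractions and a theorem of Poincar\'e}, Amer. J. Math. 79 (1957), 809--824.

\bibitem{Yar21} D. Yarotsky, \emph{Elementary superexpressive activations}, Proc. 38th International Conference on Machine Learning, 2021.

\end{thebibliography}

\end{document}
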